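\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zero}{\mbox{\sc Zero}}
\newcommand{\Signs}{\mbox{\sc Signs}}
\newcommand{\Ident}{\mbox{\sc Identity}}

\begin{document}

\begin{center}
{\LARGE The complexity of a single branch in the Discretizable Molecular Distance Geometry Problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Discretizable Molecular Distance Geometry Problem (DMDGP) reduces the search for a molecular conformation to the choice of a branch in a binary tree. We ask how hard it is for a Turing machine to check one given branch exactly, when the squared distances are nonnegative rationals. In every fixed dimension $K\ge3$, this is polynomially equivalent to deciding whether an arithmetic formula vanishes at given square roots of rationals. If $K$ is part of the input, determinants replace formulas. The DMDGP itself is equivalent to the version in which the signs of the roots are free. It follows that the DMDGP is in the class {\bf MA}, and that placing it in {\bf NP}, even for $K=3$ and integer distances, would place polynomial identity testing for formulas in {\bf NP}. The hard instances are not generic, and use zero distances.
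\end{abstract}

\section{Introduction}
Let $K\ge2$. An instance of the {\sc Discretizable Molecular Distance Geometry Problem} in dimension $K$ (DMDGP${}_K$) \cite{dmdgp,source} is a graph $G=([n],E,d)$ with edge lengths $d_{uv}\ge0$ such that:
\begin{enumerate}
\item $\{u,v\}\in E$ whenever $1\le v-u\le K$;
\item for each $v>K$, the lengths among $v-K,\ldots,v-1$ are the distances of $K$ affinely independent points.
\end{enumerate}
The question is whether $G$ has an {\it embedding}, i.e.~a map $x:[n]\to\R^K$ with
\begin{equation}\label{eq:feas}
\forall\{u,v\}\in E\quad\|x_u-x_v\|=d_{uv}.
\end{equation}
As in the {\bf NP}-hardness proof of Liberti, Lavor, Masson and Mucherino \cite{source}, the squares $d_{uv}^2$ are rational and may be zero. All numbers are written in binary.

Each vertex $v>K$ has at most two positions compatible with its $K$ immediate predecessors. A candidate embedding is therefore specified by a sign vector, its {\it chirality}. This looks like a certificate for the DMDGP, so we ask what it costs to verify it.
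\begin{quote}
{\sc Branch}${}_K$. Given a DMDGP${}_K$ instance and $\chi\in\{-1,1\}^{n-K}$, does the candidate with chirality $\chi$ exist and satisfy \eqref{eq:feas}?
\end{quote}
We write ${}^{\sf K}$DMDGP and ${}^{\sf K}${\sc Branch} for the variants where $K$ belongs to the input.

Work on the DMDGP has concentrated on the number of branches. The Branch-and-Prune (BP) algorithm \cite{bp} explores them all, and \cite{source} gives conditions under which few survive. Later papers count the solutions \cite{power} and use symmetry to reduce the number of positions computed \cite{sbbu,order}. These analyses charge a fixed cost per position. For general distance geometry in dimension $K>1$, the difficulty that irrational coordinates cause for membership in {\bf NP} was noted by Saxe \cite{saxe} and is discussed in \cite{source,beeker,kl}. Schaefer \cite{schaefer} explained it by showing that the planar problem is complete for the existential theory of the reals, $\exists\R$. We shall see that this explanation is unavailable for the DMDGP unless $\exists\R\subseteq{\bf MA}$, and we identify the problem that takes the place of $\exists\R$. To our knowledge, the complexity of {\sc Branch} has not been studied before.

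The algebraic problem that we arrive at is known: it is a case of radical identity testing \cite{chenkao,blomer,rit}. Our reduction borrows the simulation of formulas by commutators from Ben-Or and Cleve \cite{boc}. Their elementary matrices are not rotations, so we compute in the lowest-order term of a power series, as in \cite{biz} and in the Solovay--Kitaev algorithm \cite{sk}. We recover that term by interpolation, as in \cite{bini}. Identity testing was related to compressed word problems for matrix groups in \cite{lohrey}. Vertex orders with repeated atoms come from \cite{reorder}.

Sect.~\ref{s:bp} describes the arithmetic of the BP algorithm, and Sect.~\ref{s:compl} states the main theorem and proves its upper bounds and consequences. Sect.~\ref{s:hard} contains the main contribution: a chain of simplices that evaluates an arbitrary formula exactly, with pruning edges that force all occurrences of a square root to have the same sign.

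\section{The BP algorithm in exact arithmetic}\label{s:bp}
Edges $\{u,v\}$ with $|u-v|\le K$ are {\it discretization edges}, and the others are {\it pruning edges}. Fix positions for the first $K$ vertices. The choice is immaterial, since any two choices differ by an orientation-preserving congruence. The nodes at level $v$ of the BP tree are the embeddings of the subgraph induced by $[v]$ which extend these positions. The {\it width} of the tree is the largest number of nodes at one level.

For $v\ge K$ let $B_v$ be the matrix with columns $x_{v-1}-x_v,\ldots,x_{v-K+1}-x_v$ and $N_v$, where the normal $N_v$ is defined by
\[\forall p\in\R^K\quad\langle N_v,p\rangle=\det(x_{v-1}-x_v,\ldots,x_{v-K+1}-x_v,p).\]
The number $\Delta_v=\det B_v=\|N_v\|^2$ is the Gram determinant of the first $K-1$ columns, and is positive for $v<n$. Hence $\Delta_v$ and $\Gamma_v=B_v^\top B_v$ are rational and computable from $d$. For $v>K$ write
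\[x_v=x_{v-1}+B_{v-1}(\lambda_1,\ldots,\lambda_{K-1},\eta_v)^\top .\]
The discretization edges determine the $\lambda_i\in\Q$ through a linear system, and then give an equation $\eta_v^2=q_v$ with $q_v\in\Q$. If some $q_v$ is negative, the answer to each of our problems is NO, so we exclude this case. The candidate with chirality $\chi$ is the one with $\eta_v=\chi_v\sqrt{q_v}$ for all $v>K$. When $q_v=0$, both signs give the same point.

The next lemma is a version of the torsion matrix product of \cite{dmdgp} with a single square root in each factor.

\begin{lem}\label{l:prod}
Let $F_v=\left(\begin{smallmatrix}B_v&x_v\\0&1\end{smallmatrix}\right)$. One can compute in polynomial time matrices $M_v$, whose entries are affine functions of $\eta_v$ with rational coefficients, such that $F_v=F_{v-1}M_v$ for all $v>K$ and all candidates.
\end{lem}
\begin{proof}
In the basis $B_{v-1}$, the vectors $x_{v-i}-x_v$ ($1\le i<K$) have coordinate vectors $c_i$ whose last entry is $-\eta_v$ and whose other entries are rational. This gives every column of $M_v$ except the one expressing $N_v$. If $N_v=B_{v-1}c$, then the $j$-th entry of $\Gamma_{v-1}c$ is
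\[\langle N_v,B_{v-1}e_j\rangle=\Delta_{v-1}\det(c_1,\ldots,c_{K-1},e_j).\]
This is affine in $\eta_v$, which occurs in one row only.
\end{proof}

Put $\xi_v=B_K^{-1}(x_v-x_K)$. This vector is rational for $v\le K$. For $v>K$ it consists of the first $K$ entries of the last column of $M_{K+1}\cdots M_v$. Eq.~\eqref{eq:feas} becomes
\begin{equation}\label{eq:res}
\forall\{u,v\}\in E\quad\Phi_{uv}(\eta):=(\xi_u-\xi_v)^\top\Gamma_K(\xi_u-\xi_v)-d_{uv}^2=0,
\end{equation}
where the $\Phi_{uv}$ are polynomials over $\Q$. We deduce first that narrow trees cause no arithmetic difficulty.

\begin{prop}\label{p:width}
The number of nodes at level $v$ is a multiple of the degree of $L_v=\Q(\sqrt{q_{K+1}},\ldots,\sqrt{q_v})$. The BP algorithm can be run on a Turing machine in time polynomial in the input length and the width.
\end{prop}
\begin{proof}
The nodes at level $v$ correspond to the solutions $(\eta_{K+1},\ldots,\eta_v)$ of a system of equations over $\Q$. The Galois group of $L_v$ permutes these solutions. It acts freely, because the entries of each solution generate $L_v$. This proves the first claim, and shows that BP only meets fields of degree at most twice the width.

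Keep a maximal list of nonzero $q_i$ that are multiplicatively independent modulo squares. The square roots of their subproducts form a basis of the current field. A new root $\sqrt{q_v}$ belongs to this field if and only if $q_v$ times one of the subproducts is a rational square. In this basis, multiplication by an entry of $M_v$ is a rational matrix whose entries, and their common denominator, have polynomial length. So \eqref{eq:res} can be evaluated exactly at each node within the stated time.
\end{proof}

Thus the polynomial cases of \cite{source} remain polynomial in the Turing model whenever their width bounds hold. In general, however, a single branch generates a field of exponential degree.

\section{Complexity}\label{s:compl}
We use two ways of representing a polynomial in $\Q[y_1,\ldots,y_m]$. A {\it formula} is a binary tree with gates $+,\times$ whose leaves have the form $c$ or $cy_i$, with $c\in\Q$. A {\it branching program} is a list of square matrices with entries of that form, and represents the $(1,1)$ entry of their product. We denote the two classes by $\mathcal F$ and $\mathcal B$. Size always means bit length. The following standard conversions take polynomial time.
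\begin{itemize}
\item A formula of size $s$ can be rewritten with depth $O(\log s)$ \cite{brent}.
\item Both classes are closed under sums, products and substitution of members for variables.
\item Branching programs can be converted to and from determinants of matrices of affine forms \cite{valiant,mv}.
\end{itemize}
Let $\mathcal C\in\{\mathcal F,\mathcal B\}$. Given $f\in\mathcal C$ and positive rationals $r_1,\ldots,r_m$, we consider three questions.
\begin{itemize}
\item $\Zero(\mathcal C)$: is $f(\sqrt{r_1},\ldots,\sqrt{r_m})=0$?
\item $\Signs(\mathcal C)$: is $f(\sigma_1\sqrt{r_1},\ldots,\sigma_m\sqrt{r_m})=0$ for some $\sigma\in\{-1,1\}^m$?
\item $\Ident(\mathcal C)$: is $f$ the zero polynomial?
\end{itemize}
We write $\le$ and $\equiv$ for polynomial-time many-one reducibility and equivalence.

\begin{thm}\label{t:main}
For every fixed $K\ge3$,
\[\mbox{\sc Branch}_K\equiv\Zero(\mathcal F),\qquad{\rm DMDGP}_K\equiv\Signs(\mathcal F).\]
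For $K=3$ this remains true if the distances are restricted to nonnegative integers. When $K$ is part of the input,
\[{}^{\sf K}\mbox{\sc Branch}\equiv\Zero(\mathcal B),\qquad{}^{\sf K}{\rm DMDGP}\equiv\Signs(\mathcal B).\]
The statements about {\sc Branch} also hold for instances with a single pruning edge.
\end{thm}
\begin{proof}[Proof of the reductions from left to right]
Let $f=\sum_{\{u,v\}\in E}\Phi_{uv}^2$, with $\eta_v$ set to $0$ when $q_v=0$. By \eqref{eq:res}, the candidate $\chi$ is feasible if and only if $f$ vanishes at $\eta_v=\chi_v\sqrt{q_v}$. By Lemma~\ref{l:prod}, we can compute a branching program for $f$ in polynomial time. Repeated halving writes an entry of a product of at most $n$ matrices of order $K+1$ as a formula with at most $(2K+2)^{\lceil\log_2n\rceil}$ occurrences of their entries. For fixed $K$ this gives a formula for $f$ of polynomial size. For {\sc Branch}, we absorb the given signs into $f$.
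\end{proof}
The converse reductions occupy Sect.~\ref{s:hard}. To draw consequences we need the following lemma. Its arguments are those of Chen and Kao \cite{chenkao} and Bl\"omer \cite{blomer}.

\begin{lem}\label{l:alg}
$\Ident(\mathcal C)\le\Zero(\mathcal C)\le\Signs(\mathcal C)$, and $\Zero(\mathcal C)\in{\bf coRP}$. In the instances produced by the second reduction, either every $\sigma$ is a solution or none is.
\end{lem}
\begin{proof}
If $p_1,\ldots,p_l$ are pairwise coprime positive integers, none a square, then every change of signs of the $\sqrt{p_j}$ extends to a field automorphism.

For the first reduction, choose $k$ with $2^k$ larger than the size of $f$, and hence than its degree. Replace each variable by a sum of square roots of $k$ primes, using $km$ distinct primes. If the value is zero, then by conjugation $f$ vanishes on a grid with $2^k$ values in each coordinate. So $f$ is the zero polynomial. The converse is clear.

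For the second, apply factor refinement \cite{bach} to the numerators and denominators of the $r_i$. In polynomial time this writes each $\sqrt{r_i}$ as a rational multiple of a product of some $\sqrt{p_j}$, with $p_1,\ldots,p_l$ as above. After substitution, the $2^l$ values $f(\pm\sqrt{p_1},\ldots,\pm\sqrt{p_l})$ are conjugate, so all or none of them vanish.

After clearing denominators, these values are algebraic integers of modulus at most $2^b$, with $b$ polynomial in the input length. If they are nonzero, their product is a nonzero integer, so at least half of them have modulus at least $2^{-b}$. It suffices to choose random signs and evaluate with error below $2^{-b-2}$.
\end{proof}

Recall that {\bf MA} is the analogue of {\bf NP} in which the verifier may use random bits.

\begin{cor}
${}^{\sf K}${\sc Branch} is in {\bf coRP} and the ${}^{\sf K}$DMDGP is in {\bf MA}. If ${\bf P}={\bf BPP}$, then the ${}^{\sf K}$DMDGP and each DMDGP${}_K$ are {\bf NP}-complete.
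\end{cor}
\begin{proof}
Use the chirality as certificate, and apply Thm.~\ref{t:main} and Lemma~\ref{l:alg}. For {\bf NP}-hardness see \cite[Thm.~3.1]{source}.
\end{proof}

\begin{cor}\label{c:np}
For fixed $K\ge3$, the DMDGP${}_K$ is in {\bf NP} if and only if $\Zero(\mathcal F)$ is, and in that case $\Ident(\mathcal F)\in{\bf NP}$. The same holds for the DMDGP${}_3$ with integer distances, and for the ${}^{\sf K}$DMDGP with $\mathcal B$ in place of $\mathcal F$.
\end{cor}
\begin{proof}
If $\Zero(\mathcal C)\in{\bf NP}$, then $\Signs(\mathcal C)\in{\bf NP}$ by guessing $\sigma$. The rest follows from Thm.~\ref{t:main} and Lemma~\ref{l:alg}.
\end{proof}

Cor.~\ref{c:np} applies to certificates of any kind, whether or not they encode an embedding. In particular, ${}^{\sf K}{\rm DMDGP}\in{\bf NP}$ would put Edmonds' problem, the singularity of a symbolic matrix, in ${\bf NP}\cap{\bf coNP}$. To our knowledge, even $\Ident(\mathcal F)\in{\bf NP}$ is open. The argument of Kabanets and Impagliazzo \cite{ki} turns it into a lower bound. We give an exponential form, since superpolynomial bounds for the permanent have recently been announced (see \cite[Sect.~21]{sheshadri}).

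\begin{cor}
If the DMDGP${}_3$ with integer distances is in {\bf NP}, then either ${\bf NEXP}\not\subseteq{\bf P}/{\rm poly}$, or there is $\delta>0$ such that the $N\times N$ permanent needs formulas of size greater than $2^{N^\delta}$ for infinitely many $N$.
\end{cor}
\begin{proof}
Suppose both alternatives fail. Then ${\bf NEXP}={\bf MA}$ \cite{ikw}. By the theorems of Toda \cite{toda} and Valiant \cite{perm}, each language in {\bf NEXP} is therefore decided in time $n^c$, for some $c$, with an oracle for $0/1$ permanents. Take $\delta=1/(2c)$ and guess formulas of size $O(2^{\sqrt n})$ for the permanents of all orders up to $n^c$. They are correct if and only if the first is its single variable and each of the others satisfies the row expansion identity with respect to its predecessor. By Cor.~\ref{c:np}, these identities can be certified in time $2^{O(\sqrt n)}$. We then use the formulas to answer the queries. Hence ${\bf NEXP}\subseteq{\bf NTIME}(2^n)$, contrary to the nondeterministic time hierarchy theorem.
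\end{proof}

\section{BP branches that evaluate formulas}\label{s:hard}
We first translate a formula into a product of simple isometries, and then translate that product into a DMDGP instance. Throughout, $K\ge3$.

\subsection{An alphabet of isometries}
Replacing $r_i$ by $c_i^2r_i$ and $y_i$ by $y_i/c_i$, for a positive rational $c_i$, changes neither $\Zero$ nor $\Signs$. Choosing the $c_i$ by bisection, we may assume that $r_0:=25/4,r_1,\ldots,r_m$ are distinct and lie in $(6,7)$. Define $\theta_i\in(0,\pi)$ by
\[\sin\frac{\theta_i}2=\frac{r_i-1}{r_i+1},\qquad\cos\frac{\theta_i}2=\frac{2\sqrt{r_i}}{r_i+1}.\]
These angles are distinct and lie strictly between $90^\circ$ and $100^\circ$. Every $\cos\theta_i$ is rational, and so is $\cos(\theta_0/2)$. Given $\sigma\in\{-1,1\}^m$, we put $\sigma_0=1$ and $y_i=\sigma_i\sqrt{r_i}$. Then
\begin{equation}\label{eq:sin}
\sin(\sigma_i\theta_i)=\kappa_iy_i,\qquad\kappa_i=4(r_i-1)/(r_i+1)^2\in\Q\smallsetminus\{0\}.
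\end{equation}
Let $\omega(\psi)=\cos\psi\,e_2+\sin\psi\,e_3$. Let $R(\psi)$ be the rotation in the $(e_2,e_3)$-plane that sends $e_2$ to $\omega(\psi)$. Our {\it letters} are the following isometries of $\R^K$, whose coordinates we call $p_1,\ldots,p_K$:
\begin{itemize}
\item the reflection $\mu$ in the hyperplane $3p_1+4p_2=7/8$;
\item the reflection $\nu$ in the hyperplane $p_2=0$;
\item the translations $\tau(t)$ by $te_1$, where $t\ne0$ and $\sqrt{1+t^2}$ are both rational;
\item the rotations $\rho(u)=R(4\arctan u)$, for rational $u$ with $0<|u|\le1/4$;
\item the rotations $\rho_i=R(\sigma_i\theta_i)$, for $1\le i\le m$;
\item only when $K>3$, the coordinate permutations that fix $e_3$.
\end{itemize}
Only the $\rho_i$ depend on $\sigma$. A {\it word} $W=s_1\cdots s_\ell$ defines the isometry $W^\sigma=s_1\circ\cdots\circ s_\ell$. The inverse of a letter is a letter, except for $\rho_i^{-1}=\nu\rho_i\nu$. In Sect.~\ref{s:words} we count $\rho_i^{-1}$ as one letter and expand it at the end.

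The translation by {\it any} rational multiple of $e_1$ is a word of length at most three. Indeed, for $t(u)=(u-1/u)/2$ the number $1+t(u)^2$ is a square, and $2t(2u)-t(u)=3u/2$. We denote these words by $\tau(\cdot)$ as well.

\subsection{From formulas to words}\label{s:words}
A {\it matrix formula} of order $w$ is a formula whose leaves are $w\times w$ matrices with entries of the form $c$ or $cy_i$.

\begin{prop}\label{p:word}
Let $K\ge3w$, and let $F$ be a matrix formula of order $w$ and depth $h$. In time polynomial in $K$, $2^h$ and the input length, one can compute a word $W$ with the following property. For every $\sigma$, the isometry $W^\sigma$ is a translation, and it is the identity if and only if the first column of $F(y)$ is zero.
\end{prop}

A {\it template} is a word that may also contain symbols $\rho(ct^k)$, where $c\in\Q\smallsetminus\{0\}$, $k\ge1$ and $t$ is an indeterminate. Its linear part $U(t)$ is a matrix of rational functions, because
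\begin{equation}\label{eq:rho}
\cos(4\arctan u)=\frac{1-6u^2+u^4}{(1+u^2)^2},\qquad\sin(4\arctan u)=\frac{4u(1-u^2)}{(1+u^2)^2}.
\end{equation}
Let $M$ be a matrix that may depend on $y$. We say that a template {\it carries $M$ at order $k$} if $U(t)=I+t^kM+O(t^{k+1})$ for every $\sigma$. The empty template carries $0$. If $A$ and $A'$ carry $M$ and $M'$ at order $k$, then:
\begin{enumerate}
\item[(a)] $AA'$ carries $M+M'$ at order $k$;
\item[(b)] $gAg^{-1}$ carries $QMQ^\top$ at order $k$, for any word $g$ with linear part $Q$;
\item[(c)] $AA'A^{-1}A'^{-1}$ carries $[M,M']=MM'-M'M$ at order $2k$.
\end{enumerate}
Rule (c) follows from $UU'U^{-1}U'^{-1}-I=(UU'-U'U)U^{-1}U'^{-1}$. Put $J_{jl}=e_le_j^\top-e_je_l^\top$.

\begin{lem}\label{l:leaf}
For all $k\ge1$, $c\in\Q$, $1\le i\le m$ and $j\ne l$, the matrices $cJ_{jl}$ and $cy_iJ_{jl}$ are carried at order $k$ by templates of bounded length, computable in polynomial time.
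\end{lem}
\begin{proof}
We first work in the coordinates $1,2,3$. Identify a skew-symmetric $3\times3$ matrix with its axis vector. Conjugation by an orthogonal matrix $Q$ then acts as $\pm Q$. Let $Q_1,Q_2$ be the linear parts of $\mu$ and $\rho(1/4)$, both of which are rational. We have $Q_1e_1=(7,-24,0)/25$ and $Q_1e_2=(-24,-7,0)/25$, so
\[(e_1,\;Q_1e_1,\;Q_2Q_1e_1)\qquad\mbox{and}\qquad(e_2,\;Q_1e_2,\;Q_2e_2)\]
are bases of $\Q^3$.

The symbol $\rho(ct^k/4)$ carries $cJ_{23}$, whose axis is parallel to $e_1$. By (a), (b) and the first basis, we can carry every rational skew-symmetric $3\times3$ matrix. By \eqref{eq:sin}, conjugating $cJ_{12}$ by $\rho_i$ gives
\[c\cos\theta_i\,J_{12}+c\kappa_iy_iJ_{13}.\]
The first summand is rational and can be cancelled by (a). So we can carry every rational multiple of $y_iJ_{13}$, whose axis is parallel to $e_2$. By the second basis, we can carry $y_i$ times every rational skew-symmetric $3\times3$ matrix.

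If $K>3$, each $J_{jl}$ is conjugate to $\pm J_{12}$ or $\pm J_{13}$ by a permutation fixing $e_3$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{p:word}]
Split the first $3w$ coordinates into three blocks of size $w$. For distinct blocks $\alpha,\beta$ and a $w\times w$ matrix $X$, let ${\bf J}_{\alpha\beta}(X)$ have $X$ in block $(\beta,\alpha)$, $-X^\top$ in block $(\alpha,\beta)$, and zeros elsewhere. If $\gamma$ is the third block, then block multiplication gives
\begin{equation}\label{eq:comm}
[{\bf J}_{\gamma\beta}(X),{\bf J}_{\alpha\gamma}(Y)]={\bf J}_{\alpha\beta}(XY).
\end{equation}
Let $F'$ be a subformula of depth $j$, and let $k$ be a positive multiple of $2^j$. By induction on $j$, each ${\bf J}_{\alpha\beta}(F')$ is carried at order $k$ by a template of length $O(4^jw^2)$ with exponents at most $k$. For a leaf, use Lemma~\ref{l:leaf} and (a). For a sum, use (a). For a product, use \eqref{eq:comm} and (c), with the two factors carried at order $k/2$.

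We thus obtain a template $A(t)$, of length $\ell$ say, which carries ${\bf J}_{12}(F)$ at order $k=2^h$. It remains to remove the higher-order terms. Let $S(t)$ be the product of the polynomials $(1+c^2t^{2j})^2$ over all occurrences of symbols $\rho(ct^j)$ in $A$. By \eqref{eq:rho}, $S(t)(U(t)-I)$ is a matrix polynomial of degree at most $D=4k\ell$. Since $S(0)=1$, its coefficient of $t^k$ is ${\bf J}_{12}(F)$.

Let $C$ be the maximum of $1$ and all the $|c|$, and put $t_j=j/(4C(D+1))$ for $1\le j\le D+1$. Each $A(t_j)$ is then a word. Lagrange interpolation gives rationals $\lambda_j$ of polynomial length, independent of $\sigma$, such that
\[{\bf J}_{12}(F(y))=\sum_{j=1}^{D+1}\lambda_j\,(U(t_j)-I).\]
Here the factors $S(t_j)$ have been absorbed into the $\lambda_j$. Define
\[W=\prod_{j=1}^{D+1}A(t_j)\,\tau(\lambda_j)\,A(t_j)^{-1}\,\tau(-\lambda_j).\]
The $j$-th factor is the translation by $\lambda_j(U(t_j)-I)e_1$. Hence $W^\sigma$ is the translation by ${\bf J}_{12}(F(y))e_1$. This vector has the first column of $F(y)$ in its second block, and zeros elsewhere.
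\end{proof}

\subsection{From words to instances}
Let $\Pi$ be the hyperplane $p_3=0$. It has the affine basis
\[T=\{a,b,e_2\}\cup\{a+e_j\;|\;4\le j\le K\},\qquad a=\tfrac7{24}e_1,\quad b=-\tfrac34e_1.\]
The reflection $\mu$ swaps $b$ with $e_2$ and fixes the rest of $T$. Both $\nu$ and $R(\psi)$ fix $T\smallsetminus\{e_2\}$ pointwise. For all $\psi,\psi'$,
\begin{equation}\label{eq:len}
\|a-\omega(\psi)\|=\tfrac{25}{24},\quad\|b-\omega(\psi)\|=\tfrac54,\quad\|\omega(\psi)-\omega(\psi')\|=2\left|\sin\tfrac{\psi-\psi'}2\right|,
\end{equation}
and $\|a+e_j-\omega(\psi)\|^2=1+(25/24)^2$ for $j\ge4$.

\begin{prop}\label{p:inst}
Given a word $W$, one can compute, in time polynomial in $K$ and the input length, a DMDGP${}_K$ instance with the following properties.
\begin{enumerate}
\item[(i)] Up to congruence, its embeddings are maps $x^\sigma$, one for each $\sigma\in\{-1,1\}^m$, with $x^\sigma_1=a$ and $x^\sigma_n=W^\sigma(a)$.
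\item[(ii)] Every node of its BP tree extends to level $n$.
\item[(iii)] A chirality of $x^\sigma$ is computable from $\sigma$ in polynomial time.
\item[(iv)] If $K=3$, all its distances are rational.
\end{enumerate}
\end{prop}
\begin{proof}
We build an auxiliary graph whose vertices we call {\it points}. Each point has an intended position depending on $\sigma$, and different points may share a position. The length of an edge is the distance between the intended positions of its ends. We must check that each length is {\it admissible}: it does not depend on $\sigma$, its square is rational, and it is itself rational if $K=3$.

We maintain a {\it hinge}, i.e.~a clique of $K$ points with affinely independent intended positions. The first hinge is $T$. An {\it exchange} joins a new or existing point to the whole hinge and substitutes it for one member, so that the result is again a hinge. These edges determine a new point up to reflection in the hyperplane of the old hinge. Suppose that all earlier points are at their intended positions. Then the new point is forced to its intended position in either of two cases:
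\begin{itemize}
\item that position lies in the hyperplane;
\item the point is also joined to an earlier point outside the hyperplane, called its {\it guard}.
\end{itemize}

{\it Stations.} Put $z_i=\omega(\sigma_i\theta_i)$ for $0\le i\le m$. For each prefix $g$ of $W$ we construct a {\it station}, which consists of points at $g(T)$, $g(-e_2)$ and $g(z_0),\ldots,g(z_m)$. Once the hinge is at $g(T)$, we complete the station by exchanging $g(e_2)$ for each of the other $m+2$ points in turn, and back again. These $m+2$ points are always new. The lengths involved are admissible by \eqref{eq:len}, and $g(-e_2)$ is forced because it lies in $g(\Pi)$.

The first station, for the empty prefix, has no guards. So it has exactly $2^{m+1}$ embeddings extending $T$, given by the choices $\omega(\pm\theta_i)$. After a reflection in $\Pi$ if necessary, $z_0$ is at $\omega(\theta_0)$, and the other choices define $\sigma$. We arrange for every later point to be forced.

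{\it Moving the hinge.} Suppose the station of $g$ is complete and $s$ is the next letter. We apply $g^{-1}$ to all positions, so that the hinge has to move from $T$ to $s(T)$.
\begin{itemize}
\item If $s=\mu$, then $s(T)=T$ and no exchange is needed.
\item If $s=\nu$ or $s=\rho_i$, exchange $e_2$ for the existing point $-e_2$ or $z_i$, respectively.
\item If $s=\rho(u)=R(\varphi)$, exchange $e_2$ for a new point $\omega(\varphi)$, with guard $z_0\notin\Pi$. Both $\varphi/2$ and $\theta_0/2$ have rational sine and cosine, so the lengths are admissible by \eqref{eq:len}.
\item If $s=\tau(t)$, first replace the pair $\{a,b\}$ by $\{0,te_1\}$. This takes at most two exchanges, ordered so that the two positions on the line $\R e_1$ stay distinct. Next exchange $e_2$ for $e_2+te_1$, and replace $\{0,te_1\}$ by $\{a+te_1,b+te_1\}$ as before. Finally exchange each $a+e_j$ for its translate. All positions are rational and lie in $\Pi$, so the new points are forced. For $K=3$, each edge either lies on $\R e_1$ or has length $25/24$, $5/4$, $1$, $|t|$ or $\sqrt{1+t^2}$.
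\item If $s$ is a permutation, then $T$ and $s(T)$ are rational affine bases of $\Pi$. The Steinitz exchange lemma leads from one to the other in at most $K$ exchanges, all inside $\Pi$.
\end{itemize}

{\it Transmitting the signs.} We now complete the new station. Each $s(z_i)$ needs a guard outside $s(\Pi)$. We take the point $z_i$ of the old station, except that for $s=\rho_i$ we take its point $-e_2$. The lengths are as follows, and are all admissible.
\[
\begin{array}{l|c|l}
\mbox{letter }s&\mbox{guard of }s(z_i)&\mbox{length}\\\hline
\mu&z_i&\frac25\,|4\cos\theta_i-\frac78|\\
\nu&z_i&2|\cos\theta_i|\\
\tau(t)&z_i&|t|\\
\mbox{permutation }(K>3)&z_i&0\mbox{ or }\sqrt2\,|\cos\theta_i|\\
\rho(u)&z_i&4|u|/(1+u^2)\\
\rho_j,\ j\ne i&z_i&2\sin(\theta_j/2)\\
\rho_i&-e_2&2|\cos\theta_i|
\end{array}
\]
The last entry is the distance from $\omega(2\sigma_i\theta_i)$ to $\omega(\pi)$.

In the first four rows, $s(\Pi)=\Pi$ does not contain $z_i$. In the other rows $s=R(\psi)$ for some $\psi$, and $\omega(\theta)\in s(\Pi)$ if and only if $\theta\equiv\psi\pmod{180^\circ}$. Modulo $180^\circ$, the angles $\pm\theta_0,\ldots,\pm\theta_m$ are pairwise distinct and lie between $80^\circ$ and $100^\circ$. The angle of $\rho(u)$ is less than $60^\circ$ in absolute value, and that of $-e_2$ is $180^\circ$. So in every row the guard lies outside $s(\Pi)$.

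By induction, each embedding of the first station extends uniquely, one point at a time, to the whole graph. Up to congruence, the result is the intended configuration for the corresponding $\sigma$.

{\it The vertex order.} The vertices of the instance are copies of points. List $T$ first, starting with $a$. To carry out an exchange of $p$ for $p'$, repeatedly append a copy of the $K$-th last vertex until the $K$-th last vertex is a copy of $p$. This takes fewer than $K$ steps. Then append a copy of $p'$. After the last exchange, append between $1$ and $K$ further copies in the same cyclic way, so as to end with the point $W^\sigma(a)$ of the last hinge.

Any $K$ consecutive vertices are copies of a hinge, and any $K+1$ consecutive vertices are copies of pairwise equal or adjacent points. This defines the discretization edges and shows that both DMDGP axioms hold. Place each edge of the auxiliary graph between the first copies of its ends, and join every later copy of a point to the first one by an edge of length zero. The BP nodes at level $v$ are then the embeddings of the subgraph induced by the points met so far. This proves (i), (ii) and (iv).

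For (iii), note that $K+1$ consecutive positions either lie in a hyperplane or form a set $g(T\cup\{\omega(\psi)\})$. In the first case either sign will do. In the second, the orientation is determined by the order of the points, the sign of $\sin\psi$, and the product of the determinants of the letters of $g$.
\end{proof}

\subsection{Hard DMDGP cases}
\begin{proof}[Proof of Thm.~\ref{t:main}, from right to left]
Given a formula $f$, rewrite it with logarithmic depth and regard it as a matrix formula $F$ of order $1$. Any fixed $K\ge3$ is then allowed. Given a branching program $f$ with matrices of order $w$, prefix it with $e_1e_1^\top$, arrange the product as a balanced tree $F$, and take $K=3w$. In both cases $2^h$ is polynomial in the input length, and the first column of $F$ is $fe_1$.

Apply Prop.~\ref{p:word} and then Prop.~\ref{p:inst}, and add the pruning edge $\{1,n\}$ with length $0$. Since $n$ is a later copy, this edge either is new or already has length $0$. The embedding $x^\sigma$ respects it if and only if the translation $W^\sigma$ fixes $a$, that is, if and only if $f(\sigma_1\sqrt{r_1},\ldots,\sigma_m\sqrt{r_m})=0$. This reduces $\Signs$ to the DMDGP.

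To reduce $\Zero$ to {\sc Branch}, output the chirality of $x^{(1,\ldots,1)}$ as well. The chirality and the discretization edges determine the candidate, so all pruning edges except $\{1,n\}$ may be deleted.

For $K=3$, multiplying by a common denominator makes all distances integers.
\end{proof}

The hardness persists on instances that require no search.

\begin{cor}\label{c:nosearch}
$\Zero(\mathcal F)$, and hence $\Ident(\mathcal F)$, reduces to DMDGP${}_3$ instances with integer distances whose BP tree has the following form. Every node at a level $v<n-1$ has a child, and either all nodes at level $n-1$ have a child or none does.
\end{cor}
\begin{proof}
Compose Lemma~\ref{l:alg} with the reduction above and use Prop.~\ref{p:inst}(ii). The edge $\{1,n\}$ affects only the last level.
\end{proof}

With unit-cost real arithmetic and square roots, one descent of the tree decides these instances.

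\section{Conclusion}
Besides the choice of a branch, the exact DMDGP contains a second difficulty, which is to check the branch chosen. For $K\ge3$ this is equivalent to a zero test at square roots, for formulas if $K$ is fixed and for determinants otherwise. The check takes polynomial time if the BP tree has polynomial width or if random bits are allowed. A deterministic polynomial-time check for all instances would derandomize identity testing for formulas. Our upper bounds also hold for $K=2$, but the converse reductions use non-commuting rotations, and we leave the exact complexity of the planar case open.

\end{document}
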